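# Beyond the Strong Converse: Computing Ranking and Interval Functions via Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter holds an $m$-bit integer, and a receiver must compare it with a threshold that the transmitter does not know. This is Ahlswede's ranking problem, an instance of the Boolean function computation problem of Zhu and Frey. We determine how far its rate can be raised above the Shannon capacity. Fix error probabilities $\lambda_1,\lambda_2>0$ with $\delta:=1-\lambda_1-\lambda_2>0$. On a discrete memoryless channel of capacity $C>0$, the largest message length at blocklength $n$ is $nC/\delta+O(\log^2 n)$. Thus the strong converse fails, and there is no term of order $\sqrt n$. We also obtain the exact first-order limits for finite-dimensional memoryless quantum channels, and for indicators of intervals whose length is superpolynomial in $m$ and at most $2^{m-1}$. As a consequence, the one-way communication complexity of Greater-Than at a fixed error $\epsilon\in(0,1/2)$ is $(1-2\epsilon)m+O(\log m)$, for bits and for qubits. The best earlier lower bound known to us is $(1-h_2(\epsilon))m$, where $h_2$ is the binary entropy. Our converse rests on Zygmund's exponential bound for the Hilbert transform and, in the quantum case, on Stahl's theorem.

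## I. Introduction

Suppose a sensor measures a voltage to $m$ bits and reports over a noisy channel. A controller wants to know whether the voltage is below a limit, or inside an admissible range. The limits depend on the controller's task and are unknown to the sensor. If a fixed probability of a wrong answer is acceptable, how large can $m$ be?

This is a Boolean function computation (BFC) problem in the sense of Zhu and Frey [1], whose framework extends identification via channels [2]. They bound the message length in terms of the Hamming weight of the receiver's functions. Their later paper [3] sharpens these bounds, and [4] gives explicit codes. For the class of *all* functions of a given weight, the converse in [3] is strong: it does not change with the error probabilities as long as $\lambda_1+\lambda_2<1$.

Comparison with a threshold is Example 4 of [1]. It goes back to Ahlswede [5], who lists it among the models whose capacity for vanishing errors is the Shannon capacity. The achievability theorem of [1] gives it the rate $C$. The converse theorems of [1], [3] concern much larger classes, and do not say how far this rate can be improved.

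On a noiseless channel the problem is known as one-way Greater-Than. Its complexity is $\Omega(m)$, both classically [6], [7] and quantumly [8], [9]. The best explicit constant that we know at error $\epsilon$ is $1-h_2(\epsilon)$, which comes from the chain rule and Fano's inequality [8], [10]. That argument remains valid when the receiver is told where the two numbers first differ. For this easier problem the constant is attained by random access codes [11], so a better bound needs a different argument.

Our main contribution is the exact answer. Theorems 1 and 2 show that the ranking capacity at fixed errors is $C/(1-\lambda_1-\lambda_2)$. On a discrete memoryless channel they locate the optimal blocklength to within $O(\log^2 m)$. They also give the exact capacity of interval functions in four of the six weight regimes of [1], as shown in Table I. The converse follows from an information inequality, Theorem 3, which holds for classical and quantum observations.

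Closest to our method is the work of Srinivasan and Yehudayoff [12]. They weight a pair of inputs by the reciprocal of its distance, and use the $L^2$ bound for the Hilbert matrix to compute the discrepancy of Greater-Than. We use essentially their weights, together with Zygmund's exponential bound [13] in place of the $L^2$ bound. For matrices, we carry out Zygmund's argument with the help of Stahl's theorem [14], [15]. Sharp noncommutative Hilbert transform inequalities are studied in [16], and we claim no priority for Lemma 3 below as a statement of harmonic analysis.

We write $[M]=\{1,\dots,M\}$. The logarithm $\log$ is binary and $\ln$ is natural. The norm $\|\cdot\|$ is the operator norm.

## II. Problem formulation

Let $W$ be a discrete memoryless channel (DMC) with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$. We identify $\{0,1\}^m$ with $\{0,\dots,2^m-1\}$, the first bit being the most significant.

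**Definition 1 (BFC code [1]).** Let $\mathcal F$ be a set of Boolean functions on $\{0,1\}^m$. An $(n,m,\mathcal F,\lambda_1,\lambda_2)$ BFC code has a distribution $Q_x$ on $\mathcal X^n$ for each message $x$ and a set $D_f\subseteq\mathcal Y^n$ for each $f\in\mathcal F$, such that

- $Q_xW^n(D_f^c)\le\lambda_1$ whenever $f(x)=1$ (false negative error),
- $Q_xW^n(D_f)\le\lambda_2$ whenever $f(x)=0$ (false positive error).

Unless stated otherwise, $\lambda_1,\lambda_2>0$ are fixed and
$$\delta:=1-\lambda_1-\lambda_2>0 .$$
We write $n^*(\mathcal F)$ for the least blocklength of such a code. Constants in $O(\cdot)$ may depend on $W,\lambda_1,\lambda_2$.

**Definition 2 (Capacity at fixed errors).** Let $(\mathcal F_m)_m$ be a sequence of classes and $L(R,n)$ a scaling function. The $(\lambda_1,\lambda_2)$-computation capacity is the supremum of those $R$ for which, for all large $n$, there is an $(n,m,\mathcal F_m,\lambda_1,\lambda_2)$ BFC code with $m\ge L(R,n)$.

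The computation capacity of [1] is the infimum of this quantity over $\lambda_1,\lambda_2>0$.

### A. Examples

**Example 1 (ranking).** The class $\mathcal R_m$ consists of the functions $x\mapsto\mathbf 1_{x\le r}$ for $0\le r<2^m$.

**Example 2 (intervals).** For $S\le2^{m-1}$, the class $\mathcal I_m(S)$ consists of the functions $x\mapsto\mathbf 1_{a\le x<a+S}$ for $0\le a\le2^m-S$. It is contained in $\mathcal F_m^{\mathrm W}(S)$, the class of all functions of Hamming weight $S$. The case $S=1$ is identification.

**Example 3 (chains of implications).** Let $\varphi_0,\dots,\varphi_{N-1}$ be satisfiable, pairwise inequivalent propositional formulae, each implying the next. Choose a truth assignment $x_0$ satisfying $\varphi_0$, and for $j\ge1$ an assignment $x_j$ satisfying $\varphi_j$ but not $\varphi_{j-1}$. Then $\varphi_r$ holds at $x_j$ exactly when $j\le r$. Hence Theorem 3 applies to every class that contains such a chain.

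### B. Connection to communication complexity and quantum channels

On the noiseless binary channel with $\lambda_1=\lambda_2=\epsilon$, the number $n^*(\mathcal R_m)$ is the private-coin one-way complexity of Greater-Than on $m$-bit numbers.

For a memoryless quantum channel, the encoder prepares a state on $n$ inputs, and the receiver applies a two-outcome measurement that depends on $f$. In the entanglement-assisted version the parties also share a state, independent of $x$ and $f$. All quantum systems in this paper are finite-dimensional.

## III. Main results

**Theorem 1 (Achievability).** *Let $W$ be a DMC with capacity $C>0$, let $\lambda_1,\lambda_2,\delta>0$ be fixed, and let $m\ge2$. Then*

1. $C\,n^*(\mathcal R_m)\le\delta m+O(\log^2m)$;
2. $C\,n^*(\mathcal I_m(S))\le\delta\log S+O\big((\log\log S)^2+\log m\big)$ *for $2\le S\le2^{m-1}$.*

*On the noiseless binary channel, both remainders can be replaced by $O(\log m)$.*

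**Theorem 2 (Converse).** *Let $W$ be a DMC with capacity $C$, and let $\delta>0$. Even with shared randomness and noiseless feedback of the channel output,*

1. *every code for $\mathcal R_m$ satisfies $nC\ge\delta m-\log m-5$;*
2. *every code for $\mathcal I_m(S)$ with $2\le S\le2^{m-1}$ satisfies $nC\ge\delta\log S-\log\log S-5$.*

*Both bounds hold for a memoryless quantum channel without feedback, with or without shared randomness, when $C$ is its classical capacity. With shared entanglement they hold when $C$ is its entanglement-assisted classical capacity.*

The converse is derived from the following inequality, which does not involve a channel.

**Theorem 3 (Information needed for comparisons).** *Let $N\ge2$, and let $X$ be uniform on $\{0,\dots,N-1\}$. Let $Y$ be a random variable or a finite-dimensional quantum system whose law or state depends on $X$. Suppose that for every $r\in\{0,\dots,N-1\}$ there is a test on $Y$ that accepts*

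- *with probability at least $1-\lambda_1$ given $X=j$, for every $j<r$;*
- *with probability at most $\lambda_2$ given $X=j$, for every $j>r$.*

*If $\lambda_1,\lambda_2\ge0$ and $\delta=1-\lambda_1-\lambda_2>0$, then*
$$I(X;Y)\ \ge\ \delta\log N-\log(1+\delta\log N)-4 .$$

**Corollary 1 (Capacities).** *Let $\lambda_1,\lambda_2,\delta>0$ be fixed. On a DMC with capacity $C>0$, the $(\lambda_1,\lambda_2)$-computation capacities are those in the last column of Table I. The same values hold for a memoryless quantum channel, with $C>0$ its classical capacity or, if entanglement is shared, its entanglement-assisted capacity.*

| Class | $L(R,n)$ | Achievable from the weight alone [1], [3] | Converse for the whole weight class [1], [3] | Exact capacity of the class |
|---|---|---|---|---|
| $\mathcal I_m(cm^{\log m})$ | $2^{R\sqrt n}$ | $\sqrt{C/2}$ | $\sqrt C$ | $\sqrt{C/\delta}$ |
| $\mathcal I_m(c2^{m^{1/b}})$, $b>1$ | $Rn^b$ | $(C/2)^b$ | $C^b$ | $(C/\delta)^b$ |
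| $\mathcal I_m(c2^{m/\log m})$ | $Rn\log n$ | $C/2$ | $C$ | $C/\delta$ |
| $\mathcal I_m(c2^{\gamma m})$, $0<\gamma<1$ | $Rn$ | $\max\{C,C/(2\gamma)\}$ | $C/\gamma$ | $C/(\gamma\delta)$ |
| $\mathcal I_m(2^{m-1})$ and $\mathcal R_m$ | $Rn$ | $C$ | $C$ | $C/\delta$ |

*Table I. Computation rates at fixed errors. Here $c>0$ is a constant and weights are rounded to integers. The first four rows correspond to Cases (3)–(6) of [1].*

*Proof.* In every row $\log m=o(\log S)$, where we put $S=2^m$ for $\mathcal R_m$. Theorems 1 and 2 therefore give $Cn^*=(\delta+o(1))\log S$. Solving for $m$ gives the last column.

For a quantum channel, the converse is again Theorem 2. For achievability, take the noiseless code of Theorem 1 with errors $\lambda_1-\eta$ and $\lambda_2-\eta$. Send its codeword with a transmission code of rate $C-\eta$ and maximal error at most $\eta$, and let $\eta\to0$. ∎

**Corollary 2 (Greater-Than).** *Fix $\epsilon\in(0,1/2)$. The one-way communication complexity of Greater-Than on $m$-bit numbers, with worst-case error $\epsilon$, is $(1-2\epsilon)m+O(\log m)$. This holds for bits and for qubits, with private or public coins. With shared entanglement the complexity is $\frac12(1-2\epsilon)m+O(\log m)$ qubits.*

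*Proof.* Apply Theorems 1 and 2 to the noiseless bit and qubit channels. The entanglement-assisted capacity of a qubit is $2$, and superdense coding attains it without error. ∎

The following remarks put these results in context.

- At $\epsilon=1/3$, Corollary 2 raises the lower bound from about $0.082m$ to $m/3-O(\log m)$. The ratio of the new constant to $1-h_2(\epsilon)$ is unbounded as $\epsilon\to1/2$.
- On a DMC, the longest message for ranking has $nC/\delta+O(\log^2n)$ bits. The channel dispersion, which gives a $\sqrt n$ term in message transmission [17], does not appear.
- At a rate $m/n\to R>C$, the least possible value of $\lambda_1+\lambda_2$ for ranking tends to $1-C/R$. This is the value in Fano's weak converse for transmission.
- As $\delta\to1$, the last column of Table I tends to the converse bounds of [1], [3]. For vanishing errors these bounds are thus the exact capacities of the interval classes. At fixed errors the interval classes exceed them.
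- We do not narrow the gap in [1], [3] for the whole class $\mathcal F_m^{\mathrm W}(S)$. For intervals with $\log S=O(\log m)$, our two bounds do not match to first order.

## IV. Proof of achievability

We first build a scheme with shared randomness that compares two distinct $M$-bit strings and may answer "?". Testing prefixes against the receiver's string is standard for Greater-Than. Mapping a whole prefix to a random codeword, and letting the receiver use its side information while decoding, follows Tuncel [18].

Let $P$ be a capacity-achieving input distribution. Put $\imath(a;b)=\log\frac{W(b|a)}{PW(b)}$, and extend it additively to blocks. Let $\Sigma_t$ be a sum of $t$ independent copies of $\imath$ under the joint law $P(a)W(b|a)$. The summands are bounded and have mean $C$. Set
$$K=1+\frac{5}{\min\{\lambda_1,\lambda_2\}},\qquad \tau=3\log M .$$

A *window* is a pair $(J,t)$ with $J\in[M]$ and $t$ a positive integer. It stands for spending $t$ channel uses on the first $J$ bits. Its *coverage* of a position $k\in[M]$ is
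$$c_k(J,t):=\mathbf 1_{k\le J}\,\Pr[\Sigma_t\ge J-k+\tau].$$
A *schedule* is a list of at most $M$ windows, and its *cost* is the sum of their values of $t$.

**Proposition 1.** *There is $M_0$ such that for every $M\ge M_0$ there is a random schedule with*
$$\mathbb E\Big[\max_{(J,t)\text{ in the schedule}}c_k(J,t)\Big]\ge\delta+\frac KM\qquad\text{for all }k\in[M], \tag{1}$$
*whose cost never exceeds $(\delta M+O(\log^2M))/C$. On the noiseless binary channel the cost can be made at most $\delta M+O(\log M)$.*

The proof is in the Appendix. A window covers about $\Sigma_t$ positions ending at $J$, so the channel noise only moves the left end of the covered range. The windows are placed so that gains and losses at this end cancel on average. This cancellation removes the $\sqrt n$ term. We take $M_0$ large enough that $4/M_0\le\min\{\lambda_1,\lambda_2\}$.

**Construction of the comparison scheme.** The parties share the random schedule. For each window $(J,t)$ they also share independent codewords $\mathbf c(v)\sim P^t$, one for each $v\in\{0,1\}^J$.

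*Encoder:* Given $x\in\{0,1\}^M$, send $\mathbf c(x_1\cdots x_J)$ for each window in turn. Pad the transmission to the maximal cost.

*Decoder:* The receiver holds $y\in\{0,1\}^M$. Consider a window $(J,t)$ with channel output $Y^t$. For $v\ne y_1\cdots y_J$, let $k(v)$ be the first position at which $v$ differs from $y$. Call $v$ a *hit* if
$$\imath(\mathbf c(v);Y^t)\ge J-k(v)+\tau .$$
If no window has a hit, answer "?". Otherwise take the first hit $v$ in a fixed order. Answer "$x<y$" if $v_{k(v)}=0$, and "$x>y$" if $v_{k(v)}=1$.

**Error probability analysis.**

**Lemma 1.** *For all $x\ne y$, the answer is wrong with probability at most $1/M$, and right with probability at least $\delta+(K-1)/M$.*

*Proof.* Condition on the schedule. Call a hit $v$ *false* if $v\neq x_1\cdots x_J$. For such $v$, the codeword $\mathbf c(v)$ is independent of $Y^t$, so $\mathbb E\,2^{\imath(\mathbf c(v);Y^t)}\le1$. By Markov's inequality, $v$ is a hit with probability at most $2^{-(J-k(v)+\tau)}$.

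For each $j\le J$ there are $2^{J-j}$ strings with $k(v)=j$. Summing over $j$ and over the windows, a false hit occurs with probability at most $M^22^{-\tau}=1/M$. Without a false hit the answer cannot be wrong.

Let $k$ be the first position at which $x$ and $y$ differ. In the window $(J,t)$, the true prefix is a hit with probability $c_k(J,t)$. By (1), some true prefix is a hit with probability at least $\delta+K/M$. If in addition there is no false hit, the answer is right. ∎

Suppose the comparison determines the value of the receiver's function. On "?", let the receiver output $1$ with probability $\lambda_2/(1-\delta)$ and $0$ with probability $\lambda_1/(1-\delta)$, using a shared coin. The false negative probability is then at most
$$\frac1M+\Big(1-\delta-\frac{K-1}M\Big)\frac{\lambda_1}{1-\delta}\ \le\ \lambda_1-\frac4M . \tag{2}$$
In the same way, the false positive probability is at most $\lambda_2-4/M$.

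A DMC has a positive error exponent below capacity [19]. Hence one of $N_0$ messages can be sent with maximal error at most $1/M$ in $O(\log(N_0M))$ channel uses. We use this twice below.

**Case 1 (ranking).** Let $M=\max\{M_0,m+1\}$. Compare the distinct integers $2x$ and $2r+1$, written with $M$ bits. The first is smaller exactly when $x\le r$. So (2) applies.

**Case 2 (intervals).** Let $M=\max\{M_0,\lceil\log S\rceil+1\}$. Write $x=uS+v$ and $a=u_0S+v_0$ with $0\le v,v_0<S$. Then $a\le x<a+S$ holds exactly when
$$(u=u_0\text{ and }v\ge v_0)\quad\text{or}\quad(u=u_0+1\text{ and }v<v_0).$$
The parties share a uniformly random function $F$ from the possible values of $u$ and $u_0+1$ to $[2M]$. The transmitter sends $F(u)$ with error at most $1/M$. The receiver compares it with $F(u_0)$ and $F(u_0+1)$, and so decides whether $u$ is $u_0$, $u_0+1$, or neither. A collision misleads it with probability at most $1/M$.

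If the decision is "neither", the receiver outputs $0$. Otherwise the value of the function is determined by comparing $2v+1$ with $2v_0$, which is done with the scheme above. By (2), the two error probabilities are at most $\lambda_1-2/M$ and $\lambda_2-2/M$.

**Removal of the shared randomness.** We use Newman's sampling argument [20]. Let $\omega$ denote all the shared randomness. For fixed $\omega$ the encoder and the decoder are deterministic. Let $e(x,f,\omega)\in[0,1]$ be their error probability over the channel noise.

Draw $N_0=mM^2$ independent samples of $\omega$. For a fixed pair $(x,f)$, Hoeffding's inequality shows that the sample average of $e$ exceeds its mean by more than $1/M$ with probability at most $e^{-2m}$. There are at most $2^{2m}$ pairs. So there is a list of samples for which this happens for no pair.

Fix such a list. The transmitter picks a sample uniformly, sends its index with error at most $1/M$, and then runs the scheme with that sample. This adds $O(\log m)$ channel uses and at most $2/M$ to each error probability. The result is a BFC code with errors at most $\lambda_1$ and $\lambda_2$. Adding the cost from Proposition 1 proves Theorem 1. ∎

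## V. Proof of the converse

The idea is to take the Hilbert transform of the receiver's answers, viewed as a function of the threshold. The answers change sign, on average, at the true message, so the transform is large there. But the Hilbert transform of a bounded function is large only on an exponentially small set. The observation must therefore carry much information about the message.

We use the following result, formerly the Bessis–Moussa–Villani conjecture.

**Theorem 4 (Stahl [14]; see also [15]).** *For Hermitian matrices $A,B$ of the same size, there is a finite positive measure $\mu$, supported between the least and the greatest eigenvalue of $B$, such that*
$$\operatorname{tr}e^{A+zB}=\int e^{zs}\,d\mu(s)\qquad\text{for all }z\in\mathbb C .$$

The theorem is usually stated for positive semidefinite $B$ and real $z\le0$. The form above follows by adding a multiple of the identity to $B$ and by analytic continuation. For classical observations only diagonal matrices occur, and then the theorem is immediate.

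**Lemma 2.** *If $A,B$ are Hermitian and $\|B\|\le\theta<\pi/2$, then*
$$\cos\theta\,\operatorname{tr}e^{A}\ \le\ \operatorname{Re}\operatorname{tr}e^{A+iB}\ \le\ \operatorname{tr}e^{A}.$$

*Proof.* By Theorem 4, the middle term is $\int\cos s\,d\mu(s)$. The measure $\mu$ is supported in $[-\theta,\theta]$ and has total mass $\operatorname{tr}e^A$. ∎

The next lemma is Zygmund's inequality [13, Ch. VII] for matrix-valued step functions.

**Lemma 3.** *Let $u_0,\dots,u_{N-1}$ be Hermitian matrices of norm at most $1$, and let $\sigma$ be positive definite with trace $1$. For $z\in\mathbb C\setminus\{0,\dots,N\}$ define*
$$g(z):=\frac1\pi\sum_{r=0}^{N-1}u_r\ln\frac{|r+1-z|}{|r-z|}. \tag{3}$$
*Then for $0<\theta<\pi/2$,*
$$\frac1N\int_0^N\operatorname{tr}\exp\big(\ln\sigma+\theta g(t)\big)\,dt\ \le\ \frac{\sqrt2\,\pi}{\cos\theta}.$$

*Proof.* For $\operatorname{Im}z>0$ put
$$G(z)=\frac1\pi\sum_{r=0}^{N-1}u_r\int_r^{r+1}\frac{ds}{s-z}.$$
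This matrix function is holomorphic. It is bounded on each half-plane $\operatorname{Im}z\ge\eta>0$.

We have $G(z)=g(z)+ip(z)$, where $p(z)$ is a linear combination of the $u_r$. Its coefficients are the integrals of the Poisson kernel over the intervals $[r,r+1]$. They are nonnegative and sum to at most $1$. So $p(z)$ is Hermitian and $\|p(z)\|\le1$.

Define
$$h(z)=\operatorname{Re}\operatorname{tr}\exp(\ln\sigma+\theta G(z)),\qquad E(z)=\operatorname{tr}\exp(\ln\sigma+\theta g(z)).$$
The function $h$ is harmonic, and Lemma 2 gives
$$0\le\cos\theta\,E(z)\le h(z)\le E(z). \tag{4}$$

Let $z_0=N(1+i)/2$. The Poisson kernel at $z_0$ is at least $1/(\pi N)$ on $[0,N]$. Poisson's formula for the bounded harmonic function $h(\cdot+i\eta)$, together with (4), gives
$$h(z_0+i\eta)=\frac1\pi\int_{-\infty}^{\infty}\frac{(N/2)\,h(t+i\eta)}{(t-N/2)^2+N^2/4}\,dt\ \ge\ \frac{\cos\theta}{\pi N}\int_0^NE(t+i\eta)\,dt .$$
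Let $\eta\to0$. The function $E$ is continuous away from the integers, so Fatou's lemma and (4) yield
$$\frac1N\int_0^NE(t)\,dt\le\frac{\pi}{\cos\theta}\,E(z_0).$$

Finally,
$$\|g(z_0)\|\le\frac1\pi\int_0^N\frac{|s-N/2|}{(s-N/2)^2+N^2/4}\,ds=\frac{\ln2}{\pi}.$$
Hence $E(z_0)\le e^{\theta\|g(z_0)\|}\operatorname{tr}\sigma\le\sqrt2$. ∎

*Proof of Theorem 3.* If $Y$ is classical, replace it by the vector of outcomes of all $N$ tests. This does not increase the mutual information, and it makes the alphabet finite. Distributions and tests are then diagonal matrices. So it suffices to treat the quantum case.

Let $\rho_j$ be the state given $X=j$, and let $\sigma=\frac1N\sum_j\rho_j$. Restricting to the support of $\sigma$, we may assume that $\sigma$ is positive definite. Let $T_r$, with $0\preceq T_r\preceq I$, be the accepting operator of test $r$. Put $u_r=2T_r-I$. Then $\|u_r\|\le1$, and
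$$\operatorname{tr}\rho_ju_r\ge1-2\lambda_1\quad(r>j),\qquad \operatorname{tr}\rho_ju_r\le-(1-2\lambda_2)\quad(r<j). \tag{5}$$
Define $g$ by (3), and put
$$\Theta:=\frac1N\int_0^N\operatorname{tr}\big[\rho_{\lfloor t\rfloor}\,g(t)\big]\,dt .$$

**Lower bound on $\Theta$.** We have
$$\Theta=\frac1{\pi N}\sum_{j,r}H_{jr}\operatorname{tr}\rho_ju_r,\qquad H_{jr}:=\int_j^{j+1}\ln\frac{|r+1-t|}{|r-t|}\,dt .$$
The weight $H_{jr}$ is positive for $r>j$ and negative for $r<j$. It is zero for $r=j$, by symmetry about $j+\frac12$. The sum over $r>j$ telescopes, so
$$\sum_j\sum_{r>j}H_{jr}=\int_0^N\ln(N-t)\,dt-N\int_0^1\ln s\,ds=N\ln N .$$
In the same way, the weights with $r<j$ sum to $-N\ln N$. By (5),
$$\Theta\ \ge\ \frac{\ln N}{\pi}\big[(1-2\lambda_1)+(1-2\lambda_2)\big]=\frac2\pi\,\delta\ln N . \tag{6}$$

**Upper bound on $\Theta$.** We measure information in nats until the last step. For every state $\rho$ and Hermitian $B$,
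$$\operatorname{tr}\rho B\le D(\rho\|\sigma)+\ln\operatorname{tr}\exp(\ln\sigma+B).$$
This is the nonnegativity of the relative entropy from $\rho$ to the state proportional to $\exp(\ln\sigma+B)$.

Apply this with $\rho=\rho_{\lfloor t\rfloor}$ and $B=\theta g(t)$, and average over $t\in[0,N]$. The average of $D(\rho_j\|\sigma)$ is $I(X;Y)$. The concavity of the logarithm and Lemma 3 give
$$\theta\,\Theta\ \le\ I(X;Y)+\ln\frac{\sqrt2\,\pi}{\cos\theta}. \tag{7}$$

**Choice of $\theta$.** Let $\Delta=\delta\ln N$ and $\theta=\frac\pi2\cdot\frac{\Delta}{1+\Delta}$. Then
$$\cos\theta=\sin\frac{\pi}{2(1+\Delta)}\ge\frac1{1+\Delta},\qquad \frac{2\theta}{\pi}\Delta\ge\Delta-1 .$$
Combining (6) and (7),
$$I(X;Y)\ge\Delta-\ln(1+\Delta)-\ln(\sqrt2\,\pi e).$$
Convert to bits, and use $\sqrt2\,\pi e<16$ and $\ln N\le\log N$. This proves the theorem. ∎

*Proof of Theorem 2.* Let $Y$ be everything that the receiver holds before applying its test. In the quantum case the shared randomness may be taken finite-valued by Carathéodory's theorem, since there are finitely many error constraints.

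In each model of the theorem, $I(X;Y)\le nC$ for every distribution of the message $X$. For a DMC with feedback this is the usual chain rule bound. For quantum channels it is the bound in the converse parts of the classical and entanglement-assisted capacity theorems [21, Chs. 20, 21]. Shared randomness is independent of $X$ and is handled by conditioning.

For $\mathcal R_m$, apply Theorem 3 with $N=2^m$. For $\mathcal I_m(S)$, use only the messages $S+j$ and the intervals starting at $a=r+1$, where $0\le j,r<S$. The message $S+j$ lies in that interval exactly when $j\le r$. So Theorem 3 applies with $N=S$. In both cases, $\log(1+\delta\log N)\le\log\log N+1$ gives the stated bound. ∎

## Appendix: Proof of Proposition 1

**Case 1 (noiseless binary channel).** Here $\Sigma_t=t$. Let $\ell=\lceil\delta M+K\rceil$, which is at most $M$ for large $M$. Choose a uniformly random cyclic interval of $\ell$ positions in $[M]$. It is a union of at most two ordinary intervals.

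For an ordinary interval of length $\ell'$ ending at $J$, take the window $(J,\ell'+\lceil\tau\rceil)$. This window has coverage $1$ at every position of the interval. Each position belongs to the cyclic interval with probability $\ell/M$, which proves (1). The cost is at most $\ell+2\lceil\tau\rceil$.

**Case 2 (general DMC).** Put $s=\kappa\log M$, where the constant $\kappa$ is chosen at the end. Throughout, $M$ is large in terms of $W,\delta,K,\kappa$.

*Step 1: a random partition of the line.* Let $q$ be the largest positive even integer for which
$$d:=\frac{M}{2^{q/2+2}-4}\ge\log^2M .$$
Then $d<3\log^2M$ and $q\le2\log M$. Define
$$d_j=d\,2^{\min\{j,\,q+1-j\}}\quad(1\le j\le q),\qquad d_j=d\quad\text{for all other }j\in\mathbb Z .$$
Consecutive values $d_j$ differ by a factor of at most $2$, and $d_1+\dots+d_q=M$. Define $a_j$ by $a_0=0$ and $a_j-a_{j-1}=d_j$, so that $a_q=M$.

Let $\xi$ be uniform on $[0,1]$, and put $b_j=a_j+\xi d_j/8$. Then
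$$a_j\le b_j<a_{j+1},\qquad d_j/2\le b_j-b_{j-1}\le2d_j .$$
Let $\psi:\mathbb R\to\mathbb R$ be the increasing function with $\psi(j)=b_j$ that is linear on each $[j-1,j]$. Let $\phi=\psi^{-1}$.

*Step 2: the schedule and its cost.* For $\alpha\in\mathbb R$ put
$$J(\alpha)=\min\{M,\lfloor\psi(\alpha+\delta)\rfloor\},\qquad t(\alpha)=\Big\lceil\frac{\psi(\alpha+\delta)-\psi(\alpha)+\tau+s}{C}\Big\rceil .$$
Let $U$ be uniform on $[0,1)$ and independent of $\xi$. The schedule consists of the windows $(J(\alpha),t(\alpha))$ for $\alpha\in U+\{-2,-1,\dots,q\}$, omitting those with $J(\alpha)<1$. There are at most $q+3\le M$ of them.

The intervals $[\alpha,\alpha+\delta]$ are disjoint and lie in $[-2,q+2]$. Their union meets each $[j-1,j]$ in measure at most $\delta$, and $\psi$ is linear there. Therefore
$$\sum_\alpha\big(\psi(\alpha+\delta)-\psi(\alpha)\big)\le\delta(b_{q+2}-b_{-2})=\delta(M+4d).$$
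So $C$ times the cost is at most
$$\delta(M+4d)+(q+3)(\tau+s+C)=\delta M+O(\log^2M).$$

*Step 3: coverage of a fixed position.* In this step and the next, implicit constants depend only on $W$ and $\delta$, and not on $\kappa$.

Fix $k\in[M]$. Choose $l\in[q]$ with $a_{l-1}<k\le a_l$, and put $w=d_l$. Then $\log^2M\le w\le M$ and $\phi(k)\in(l-2,l]$. On $[\phi(k)-1,\phi(k)+1]$ the slope of $\psi$ lies between $w/8$ and $8w$.

Condition on $\xi$, and let
$$\Lambda=[\phi(k)-\delta,\ \phi(k)+1-\delta)\subset(-2,q+1).$$
Exactly one $\alpha\in U+\{-2,\dots,q\}$ lies in $\Lambda$, and it is uniform on $\Lambda$. For $\alpha\in\Lambda$ we have
$$k\le J(\alpha)\le\psi(\alpha+\delta),\qquad \frac{\delta w}{8C}\le t(\alpha)\le\frac{9w}{C}.$$
Write $Z_t=\Sigma_t-Ct$. The definition of $t(\alpha)$ gives
$$c_k(J(\alpha),t(\alpha))\ \ge\ \Pr\big[Z_{t(\alpha)}\ge\psi(\alpha)-k-s\big]. \tag{8}$$

By Hoeffding's inequality there is $c_1\ge1$, depending only on $W$, such that $\Gamma:=c_1\sqrt{w\log M}$ satisfies
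$$\Pr[Z_t<-\Gamma]\le M^{-2}\qquad\text{for all }t\le9w/C .$$
Since $w\ge\log^2M$, both $\Gamma/w$ and $s/w$ tend to $0$, uniformly in $k$. Also $\psi(\Lambda)$ contains $[k-\delta w/8,\ k+(1-\delta)w/8)$. Hence the deterministic interval
$$\mathcal J=[k+s-\Gamma,\ k+s+\Gamma]$$
is contained in $\psi(\Lambda)$. For $|v|\le\Gamma$ put
$$t_v=t(\phi(k+s+v)),\qquad p_v=\Pr[Z_{t_v}\ge v].$$

We now integrate (8) over $\Lambda$. The part with $\psi(\alpha)\le k+s-\Gamma$ has measure $\delta+\phi(k+s-\Gamma)-\phi(k)$, and there the right side of (8) is at least $1-M^{-2}$. On the part with $\psi(\alpha)\in\mathcal J$, substitute $v=\psi(\alpha)-k-s$. Discard the rest. Since $\phi(k+s)-\phi(k)\ge s/(8w)$, we obtain
$$\mathbb E\big[\max c_k\,\big|\,\xi\big]\ \ge\ \delta+\frac{s}{8w}-M^{-2}+\mathcal E, \tag{9}$$
where
$$\mathcal E:=\int_{-\Gamma}^{\Gamma}\big(p_v-\mathbf 1_{v<0}\big)\,\phi'(k+s+v)\,dv .$$

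*Step 4: the fluctuation term.* We show that $\mathbb E\,\mathcal E\ge-c_2(\log M)/w$, with $c_2$ depending only on $W$ and $\delta$. Let $V$ be the variance of $\imath$. If $V=0$, then $\mathcal E=0$. So assume $V>0$.

First suppose that $\mathcal J$ contains none of the points $b_j$. Then $\phi'$ is constant on $\mathcal J$, and at most $8/w$. The slope bounds give $|t_v-t_0|=O(\Gamma)$ for $|v|\le\Gamma$.

Let $\bar\Phi$ be the standard Gaussian tail function. The Berry–Esseen theorem gives
$$p_v=\bar\Phi\big(v/\sqrt{Vt_v}\big)+O(w^{-1/2}).$$
The derivative of $\bar\Phi(v/\sqrt{Vt})$ with respect to $t$ is $O(1/t)$, uniformly in $v$. Since $t_v$ and $t_0$ are of order $w$, it follows that
$$p_v=\bar\Phi\big(v/\sqrt{Vt_0}\big)+O(\Gamma/w).$$
The function $\bar\Phi(v/\sqrt{Vt_0})-\mathbf 1_{v<0}$ is odd for $v\neq0$, so its integral over $[-\Gamma,\Gamma]$ is zero. Hence $|\mathcal E|=O(\Gamma^2/w^2)$.

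Now suppose that $\mathcal J$ contains some $b_j$. We use the trivial bound $\mathcal E\ge-8\Gamma/w$. In this case $j\in\Lambda$, so $j\in\{l-2,l-1,l\}$. Each of these three points $b_j$ is uniform on an interval of length at least $w/32$. So this case has probability $O(\Gamma/w)$ over $\xi$.

Together, the two cases give $\mathbb E\,\mathcal E\ge-O(\Gamma^2/w^2)=-O((\log M)/w)$, as claimed.

Choose $\kappa=8(c_2+1)$. Averaging (9) over $\xi$ and using $w\le M$, we get
$$\mathbb E[\max c_k]\ \ge\ \delta+\frac{\log M}{M}-\frac1{M^2}\ \ge\ \delta+\frac KM$$
for all large $M$. This proves (1). ∎
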